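\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hs}{\mathrm{hs}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Leb}{Leb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\allowdisplaybreaks

\title{Singular values of deformed random band matrices;\\
a criterion for the Dozier--Silverstein law and rates of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

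\begin{document}
\maketitle

\begin{abstract}
Let $Y=(R+\sigma X)/\sqrt{c_n}$, where $X$ is an $n\times n$ periodic band matrix with $c_n=2b_n+1$ iid entries of mean zero and variance one in each row, and $R$ is any deterministic matrix. Suppose that $b_n\to\infty$ and that the spectral distribution of $RR^*/c_n$ has a compactly supported limit. We show that the spectral distribution of $YY^*$ converges to the Dozier--Silverstein law for every $\sigma>0$ if and only if the local spectral measures of $RR^*/c_n$ and $R^*R/c_n$, averaged over one bandwidth, are asymptotically independent of the position. This corrects and extends a theorem of Jana and Soshnikov. For arbitrary $R$, and entries with a bounded moment of order $p$, we also estimate the expected Wasserstein distance between the singular value distribution of $Y$ and the measure given by the matrix Dyson equation. It is $O(c_n^{-1/2})$ for $p>3$ and $O(c_n^{-(p-2)/2})$ for $2<p<3$, while at $p=3$ we lose a factor $\log c_n$. The constants do not depend on $n$ or $R$, and both exponents are optimal for bounds that are uniform over $R$ and over such entries.
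\end{abstract}

\section{Introduction}

Random band matrices (RBM) describe disordered systems in which only nearby sites interact. They go back to Wigner \cite{Wig}, and they have become standard models for quantum chaos and for transport in thin wires \cite{CMI,FM}. Singular values of deformed RBM also enter the study of non-Hermitian matrices, since Girko's approach to the circular law requires the singular values of all scalar shifts of the matrix. We refer to Han \cite{Han} for recent circular laws at slowly growing bandwidth.

This paper is about the empirical spectral distribution (ESD) of $YY^*$, where
\[
Y=\frac{1}{\sqrt{c_n}}(R+\sigma X),\qquad c_n=2b_n+1,
\]
$X$ is an $n\times n$ RBM of bandwidth $b_n$, and $R$ is deterministic. We ask for which $R$ the limit is the same as for a full matrix $X$, and how fast the ESD approaches a deterministic measure when nothing is assumed about $R$.

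For full matrices the limit was found by Dozier and Silverstein \cite{DS}. It depends only on $\sigma$ and on the limiting ESD of $RR^*/n$. For undeformed RBM, limit laws were obtained by Bogachev, Molchanov and Pastur \cite{BMP} in the Hermitian case and by Lytova and Pastur \cite{LP} for singular values. Jana and Soshnikov \cite{JS} considered band matrices $R$ for which the ESD of $RR^*/c_n$ has a compactly supported limit. They stated that the Dozier--Silverstein law persists if either $c_n\gg(\log n)^2$ and the entries satisfy a Poincar\'e inequality, or $c_n\gg\sqrt n$ and the entries have four moments. This statement needs a further hypothesis on $R$, as it fails for a diagonal $R$ with two distinct entries (Remark \ref{rem:example}). Our first result identifies the hypothesis. It is necessary and sufficient for the conclusion of \cite{JS} to hold at every noise level $\sigma$. Moreover, it is enough to have two moments and $b_n\to\infty$, and $R$ need not be a band matrix.

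For general $R$ the appropriate approximation is given by the matrix Dyson equation. This is well known, see Shlyakhtenko \cite{Shl}, Hachem, Loubaton and Najim \cite{HLN}, and Bigot and Male \cite{BiM}. The closest quantitative results that allow both a narrow band and an arbitrary $R$ are the following; we take $\sigma=1$ and write $\eta$ for the imaginary part of the spectral parameter. For Gaussian entries, Bandeira, Boedihardjo and van Handel \cite[Theorem 2.8]{BBvH} compare the expected resolvent of the Hermitian dilation of $Y$ with that of a free model, with error $O(c_n^{-1}\eta^{-5})$. Brailovskaya and van Handel \cite[Section 2.2]{BvH} pass from Gaussian to bounded entries with error $O((c_n^{-1/2}+c_n^{-3/2}\log n)\eta^{-4})$, and to unbounded entries with a larger error. These estimates hold in operator norm and allow dependent entries, which ours do not. However, they improve on the trivial bound $2/\eta$ only above the scales $\eta=c_n^{-1/4}$ and $\eta=c_n^{-1/6}$ respectively. Local laws for undeformed RBM, such as \cite{EKYY}, reach finer scales, but they use high moments, a bandwidth that is a power of $n$, and stability of the limiting equation.

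Our second result works at the scale $c_n^{-1/2}$ for every $R$. With more than three moments, the singular value distribution of $Y$ is at expected Wasserstein distance $O(c_n^{-1/2})$ from its deterministic equivalent. There is no logarithmic factor, and no dependence on $n$ or $R$. This order cannot be improved uniformly in $R$. We also find the optimal order under $p$ moments for $2<p<3$.

The proof exchanges the rows of a matrix of free circular elements for the rows of the random matrix, one at a time. This is a form of Lindeberg's method, which was applied to random matrices by Chatterjee \cite{Cha} and to matrices with free entries in \cite{BC,BM}. Interpolations between Gaussian and free models appear in \cite{CGP,BBvH}. What we add is an estimate for the effect of one row on the smoothed eigenvalue counting function. It is integrable over the whole real line, and it requires no stability analysis of the Dyson equation.

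The results are stated in Section \ref{sec:main}. The rates are proved in Section \ref{sec:rate} and the criterion in Section \ref{sec:crit}. Section \ref{sec:opt} contains the lower bounds, and Section \ref{sec:nonper} deals with non-periodic bands. The two estimates on which Section \ref{sec:rate} rests are proved in Section \ref{sec:two}. Standard tools are collected in Section \ref{sec:app}.

\section{Main Results}\label{sec:main}

\begin{dfn}[Periodic band matrix]
Let $c_n=2b_n+1\le n$. For $1\le j\le n$, let $I_j$ be the set of the $c_n$ indices whose distance from $j$ modulo $n$ is at most $b_n$. We call $X=(x_{jk})_{n\times n}$ a periodic band matrix of bandwidth $b_n$ if $x_{jk}=0$ for $k\notin I_j$.
\end{dfn}

Let $X$ be such a matrix, let $R$ be any deterministic complex $n\times n$ matrix, and put
\begin{equation}\label{eq:Y}
Y=\frac{1}{\sqrt{c_n}}(R+\sigma X),\qquad \sigma>0 .
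\end{equation}
The ESD of a Hermitian matrix $Q$ is denoted by $\mu_Q$. In the limit theorems we assume that
\begin{equation}\label{eq:ass}
\begin{split}
&(a)\ \ b_n\to\infty,\\
&(b)\ \ \text{the $x_{jk}$, $k\in I_j$, are iid, with a fixed law such that $\E x_{11}=0$ and $\E|x_{11}|^2=1$},\\
&(c)\ \ \text{$\mu_{RR^*/c_n}$ converges weakly to a probability measure $H$}.
\end{split}
\end{equation}
By \cite{DS}, there is a unique probability measure $\mathrm{DS}(H,\sigma)$ on $[0,\infty)$ whose Stieltjes transform satisfies
\begin{equation}\label{eq:DS}
m(z)=\int\frac{dH(t)}{\frac{t}{1+\sigma^2m(z)}-(1+\sigma^2m(z))z},\qquad \Im z>0 .
\end{equation}

\begin{dfn}[Local homogeneity]
The sequence $R=R_n$ is locally homogeneous if, for both $Q=RR^*/c_n$ and $Q=R^*R/c_n$, and for every continuous $f$ on $[0,\infty)$ vanishing at infinity,
\begin{equation}\label{eq:hom}
\frac1n\sum_{j=1}^n\Big|\frac1{c_n}\sum_{k\in I_j}f(Q)_{kk}-\frac1n\tr f(Q)\Big|^2\longrightarrow0 .
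\end{equation}
\end{dfn}

\begin{thm}\label{thm:crit}
Let $Y$ be given by \eqref{eq:Y}, and assume \eqref{eq:ass}.
\begin{enumerate}
\item[(i)] If $R$ is locally homogeneous, then for every $\sigma>0$ the measures $\mu_{YY^*}$ converge weakly to $\mathrm{DS}(H,\sigma)$ almost surely.
\item[(ii)] Conversely, let $H$ have compact support. If $\mu_{YY^*}$ converges weakly in probability to $\mathrm{DS}(H,\sigma)$ for all $\sigma$ in some bounded infinite subset of $(0,\infty)$, then $R$ is locally homogeneous.
\end{enumerate}
\end{thm}

Circulant matrices, and in particular multiples of the identity, are locally homogeneous. If $c_n/n\to1$, then every sequence $R$ is locally homogeneous, in agreement with \cite{DS}.

We turn to general $R$. Let $A$ be an $N\times N$ Hermitian matrix and let $S=(s_{ij})$ be symmetric with nonnegative entries. For $\Im z>0$ the matrix Dyson equation
\begin{equation}\label{eq:MDE}
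M=(A-z-\CS[M])^{-1},\qquad \CS[M]=\diag\Big(\sum_js_{ij}M_{jj}\Big)_{1\le i\le N},
\end{equation}
has exactly one solution with $\Im M=(M-M^*)/2i>0$ \cite{HRS}. The function $\frac1N\tr M(z)$ is the Stieltjes transform of a compactly supported probability measure $\mu_{A,S}$ (see Lemma \ref{lem:free}). For the matrix \eqref{eq:Y} we take $N=2n$ and
\begin{equation}\label{eq:dil}
A=\frac1{\sqrt{c_n}}\begin{pmatrix}0&R\\R^*&0\end{pmatrix},\qquad
S=\sigma^2\begin{pmatrix}0&P\\P&0\end{pmatrix},\qquad P_{jk}=\frac{1}{c_n}\one_{\{k\in I_j\}} .
\end{equation}
Let $\nu_{R,\sigma}$ be the image of $\mu_{A,S}$ under $t\mapsto|t|$, and let $\nu_Y$ be the empirical distribution of the singular values of $Y$. We use the Wasserstein distance
\[
W_1(\mu,\nu)=\int_\R|\mu(u,\infty)-\nu(u,\infty)|\,du=\sup_{\mathrm{Lip}(f)\le1}\int f\,d(\mu-\nu).
\]

\begin{thm}\label{thm:rate}
Let $2<p\le4$. Suppose that the $x_{jk}$, $k\in I_j$, are independent, with mean zero, variance one and $\E|x_{jk}|^p\le\beta$. Then for all $n$, $b_n$, $\sigma$ and $R$,
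\[
\E\,W_1(\nu_Y,\nu_{R,\sigma})\le K\sigma\times
\begin{cases}
c_n^{-1/2},&3<p\le4,\\
c_n^{-1/2}\log(ec_n),&p=3,\\
c_n^{-(p-2)/2},&2<p<3,
\end{cases}
\]
where $K$ depends only on $p$ and $\beta$. If we assume only \eqref{eq:ass}$(a)$ and $(b)$, then $\sup_R\E\,W_1(\nu_Y,\nu_{R,\sigma})\to0$ for each $\sigma$.
\end{thm}

The new content here is the rates. Convergence without a rate can also be obtained, in the weak sense, from \cite{BBvH} and Lindeberg's method.

If $R$ is circulant, then \eqref{eq:MDE} reduces to a scalar equation, and the image of $\nu_{R,\sigma}$ under $t\mapsto t^2$ is $\mathrm{DS}(\mu_{RR^*/c_n},\sigma)$. For $R=0$, the measure $\nu_{0,\sigma}$ is the quarter circle law on $[0,2\sigma]$, that is, the Marchenko--Pastur law written for singular values.

The band structure plays no role in Theorem \ref{thm:rate}, which we deduce from the following statement.

\begin{thm}\label{thm:herm}
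Let $2<p\le4$ and $\kappa,\sigma>0$. Let $A$ be any $N\times N$ Hermitian matrix. Let $\Xi=(\xi_{ij})$ be Hermitian, with independent centered entries for $i\le j$, and put $s_{ij}=\E|\xi_{ij}|^2$. Assume that for all $i,j$,
\begin{equation}\label{eq:mom}
\E|\xi_{ij}|^p\le\kappa^{p-2}s_{ij},\qquad \sum_ks_{ik}\le\sigma^2 .
\end{equation}
Then $\E\,W_1(\mu_{A+\Xi},\mu_{A,S})\le C_p\,\varepsilon$, where $C_p$ depends only on $p$ and
\[
\varepsilon=\begin{cases}
\kappa,&3<p\le4,\\
\kappa\log(e+\sigma/\kappa),&p=3,\\
\kappa+\kappa^{p-2}\sigma^{3-p},&2<p<3.
\end{cases}
\]
\end{thm}

For $p\ne3$ the rates in Theorem \ref{thm:rate} are optimal in the following sense.

\begin{prop}\label{prop:opt}
Let $n$, $b_n$ and $\sigma$ be arbitrary.
\begin{enumerate}
\item[(i)] If the entries of $X$ in the band are iid uniform signs, there is a diagonal $R$ such that $\E\,W_1(\nu_Y,\nu)\ge\frac14\sigma c_n^{-1/2}$ for every deterministic probability measure $\nu$.
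\item[(ii)] For $2<p<3$ there are iid entries, with a law depending on $c_n$, of mean zero and variance one and with $\E|x_{11}|^p\le2$, such that for $R=0$ we have $\E\,W_1(\nu_Y,\nu_{0,\sigma})\ge\frac1{128}\sigma c_n^{-(p-2)/2}$.
\end{enumerate}
\end{prop}

The matrix $R$ in (i) has large norm, and for a particular $R$ the convergence may be faster. We do not know whether the logarithm at $p=3$ is needed, nor whether a single value of $\sigma$ suffices in Theorem \ref{thm:crit}(ii).

Below, $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$.

\section{Proof of Theorems \ref{thm:rate} and \ref{thm:herm}}\label{sec:rate}

We start with Theorem \ref{thm:herm}. By Jensen's inequality, \eqref{eq:mom} implies $s_{ij}\le\kappa^2$.

Consider the full Fock space over a Hilbert space with orthonormal basis $(e_{ij})_{1\le i,j\le N}$. Let $\Omega$ be the vacuum and let $\ell_{ij}$ be the creation operator of $e_{ij}$, so that $\ell_{ij}^*\ell_{kl}=\delta_{ik}\delta_{jl}$ and $\ell_{ij}^*\Omega=0$. Let $\CA$ be the von Neumann algebra generated by the operators $\ell_{ij}+\ell_{ji}^*$. The state $\tau(x)=\langle x\Omega,\Omega\rangle$ is a trace on $\CA$ (Lemma \ref{lem:fock}). We write
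\begin{equation}\label{eq:Gamma}
L=(\sqrt{s_{ij}}\,\ell_{ij})_{N\times N},\qquad \Gamma=L+L^*=(\gamma_{ij}),\qquad \gamma_{ij}=\sqrt{s_{ij}}\,(\ell_{ij}+\ell_{ji}^*).
\end{equation}
For a self-adjoint $N\times N$ matrix $T$ over $\CA$, let $\mu_T$ be its distribution with respect to $\frac1N\tr\otimes\tau$. For a scalar matrix this is the ESD, and $\mu_{A+\Gamma}=\mu_{A,S}$ by Lemma \ref{lem:free}. Define
\[
\CN_T(u)=N\mu_T(u,\infty),\qquad \Theta_T(z)=N\int\arg(z-t)\,d\mu_T(t),
\]
with the argument in $(0,\pi)$. If $\rho_\eta(u)=\eta/(\pi(u^2+\eta^2))$ is the Poisson kernel, then
\begin{equation}\label{eq:poisson}
\Theta_T(u+i\eta)=\pi\,(\rho_\eta*\CN_T)(u).
\end{equation}
In this section $\eta=30\kappa$.

\subsection{Replacement of the rows}

For $F\subset\{1,\dots,N\}$, let $T_F$ be the matrix whose $(i,j)$ entry is $A_{ij}+\gamma_{ij}$ if $i\in F$ or $j\in F$, and $A_{ij}+\xi_{ij}$ otherwise. Delete the indices one at a time in a uniformly random order, independent of $\Xi$. This gives sets $F_N\supset\dots\supset F_0$ with $|F_k|=k$, and
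\[
T_{F_N}=A+\Gamma,\qquad T_{F_0}=A+\Xi .
\]
Let $\CG_k$ be the $\sigma$-field generated by $F_N,\dots,F_k$ and by the $\xi_{ij}$ with $i,j\notin F_k$. Put
\[
D_k(u)=\Theta_{T_{F_{k-1}}}(u+i\eta)-\Theta_{T_{F_k}}(u+i\eta).
\]

Condition on $\CG_k$. Then $T_{F_k}$ is the sum of a deterministic Hermitian matrix and a matrix of the form \eqref{eq:Gamma}. The profile of the latter is entrywise at most $S$, and it agrees with $S$ in the rows indexed by $F_k$. The next index $i$ to be deleted is uniform on $F_k$. Its deletion replaces some of the free entries in row and column $i$ by entries of $\Xi$ that have not been revealed yet. Let $m_j=\tau((T_{F_k}-u-i\eta)^{-1}_{jj})$. Proposition \ref{prop:row} gives
\[
|\E[D_k|\CG_k]|+\E[D_k^2|\CG_k]\le\frac Ck\sum_{i\in F_k}\Big(\frac{\kappa^2}{\eta}\Im m_i+\kappa^{p-2}\sum_js_{ij}|m_im_j|^{p/2}\Big).
\]
Each $m_i$ is the Stieltjes transform of a probability measure, so $\int\Im m_i\,du=\pi$. The integral of the second term is estimated in Proposition \ref{prop:int}. We get
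\[
\int_\R\Big(|\E[D_k|\CG_k]|+\E[D_k^2|\CG_k]\Big)du\le C_p\,\varepsilon\sqrt{N/k}.
\]
Set $\pi U=\sum_k\E[D_k|\CG_k]$ and $\pi V=\sum_k(D_k-\E[D_k|\CG_k])$. For each $u$, the terms of the second sum are martingale differences for the filtration $\CG_N\subset\dots\subset\CG_0$. Since $\sum_{k\le N}\sqrt{N/k}\le2N$, we obtain from \eqref{eq:poisson} that
\begin{equation}\label{eq:UV}
\rho_\eta*(\CN_{A+\Xi}-\CN_{A+\Gamma})=U+V,\qquad \E V(u)=0,\qquad \E\|U\|_{L^1}+\E\|V\|_{L^2}^2\le C_pN\varepsilon .
\end{equation}

\subsection{Removal of the smoothing}

Fix a real even function $\chi$ with $\int\chi=1$ whose Fourier transform is smooth and compactly supported. Define $\phi$ by $\hat\phi(t)=e^{|t|}\hat\chi(t)$. Since $\hat\phi$ is Lipschitz with compact support, $(1+|u|)\phi\in L^2$, and so $\phi\in L^1$. The rescaled functions $\chi_\eta=\eta^{-1}\chi(\cdot/\eta)$ and $\phi_\eta=\eta^{-1}\phi(\cdot/\eta)$ satisfy $\chi_\eta=\phi_\eta*\rho_\eta$. Also, $\CN_T$ is monotone with total variation $N$, whence
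\[
\|\CN_T-\chi_\eta*\CN_T\|_{L^1}\le N\eta\int|u\chi(u)|\,du\le CN\kappa .
\]
Convolve \eqref{eq:UV} with $\phi_\eta$ and put $V_1=\phi_\eta*V$. By Young's inequality,
\[
\CN_{A+\Xi}-\CN_{A+\Gamma}=U_1+V_1,\qquad \E V_1(u)=0,\qquad \E\|U_1\|_{L^1}+\E\|V_1\|^2_{L^2}\le C_pN\varepsilon .
\]
The spectrum may be spread over an arbitrarily long interval, so the $L^2$ bound on $V_1$ does not by itself give an $L^1$ bound. We use instead that $\CN_{A+\Xi}(u)$ is an integer. Lemma \ref{lem:integer}, applied for each $u$, yields
\[
N\,\E\,W_1(\mu_{A+\Xi},\mu_{A,S})=\int\E|\CN_{A+\Xi}-\CN_{A+\Gamma}|\,du\le5\E\|U_1\|_{L^1}+8\E\|V_1\|_{L^2}^2\le C_pN\varepsilon .
\]
This proves Theorem \ref{thm:herm}.

\subsection{Band matrices}

Let $A$ and $S$ be as in \eqref{eq:dil}, and write $\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)=A+\Xi$. Conjugation by $\diag(I,-I)$ changes the sign of both $A+\Xi$ and $A+\Gamma$. Their distributions are therefore symmetric, and
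\begin{equation}\label{eq:sym}
W_1(\nu_Y,\nu_{R,\sigma})=W_1(\mu_{A+\Xi},\mu_{A,S}).
\end{equation}
Condition \eqref{eq:mom} holds with $\kappa=\sigma\beta^{1/(p-2)}c_n^{-1/2}$. This gives the three rates in Theorem \ref{thm:rate}.

Now assume only \eqref{eq:ass}$(a),(b)$, and let $\delta>0$. By truncating, centering and rescaling, we find bounded iid variables $\hat x_{jk}$ of mean zero and variance one with $\E|x_{jk}-\hat x_{jk}|^2\le\delta^2$. Let $\hat Y$ be the corresponding matrix. The Hoffman--Wielandt inequality for singular values gives
\[
\E\,W_1(\nu_Y,\nu_{\hat Y})\le\Big(\frac1n\E\tr(Y-\hat Y)(Y-\hat Y)^*\Big)^{1/2}\le\sigma\delta .
\]
By the case $p=4$, we have $\E\,W_1(\nu_Y,\nu_{R,\sigma})\le\sigma\delta+K_\delta\sigma c_n^{-1/2}$ for all $R$. Letting $n\to\infty$ and then $\delta\to0$ finishes the proof of Theorem \ref{thm:rate}.

\section{Proof of Theorem \ref{thm:crit}}\label{sec:crit}

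We keep the notation \eqref{eq:dil}. For a $2n\times2n$ matrix $B$, put $\langle B\rangle=\frac1{2n}\tr B$ and $\|B\|_\hs=\langle B^*B\rangle^{1/2}$. Write $\CS=\sigma^2\CP$. The map $\CP$ is a contraction for both $\|\cdot\|$ and $\|\cdot\|_\hs$, and $\langle\CP[B]B'\rangle=\langle B\,\CP[B']\rangle$. The solution of \eqref{eq:MDE} satisfies $\|M\|\le1/\Im z$.

Let $g_n(z)=\langle(A+\Xi-z)^{-1}\rangle=z\int(t-z^2)^{-1}d\mu_{YY^*}(t)$. Changing one column of $X$ changes the resolvent by a matrix of rank at most two, and so changes $g_n(z)$ by at most $2/(n\Im z)$. By Azuma's inequality and the Borel--Cantelli lemma, $g_n(z)-\E g_n(z)\to0$ almost surely. Together with Theorem \ref{thm:rate} and \eqref{eq:sym}, this gives, for each $z$,
\begin{equation}\label{eq:gn}
g_n(z)-\langle M(z)\rangle\to0\quad\text{almost surely}.
\end{equation}
Let $m$ be as in \eqref{eq:DS}. Then $g(z)=zm(z^2)$ is the Stieltjes transform of a symmetric probability measure, and \eqref{eq:DS} becomes
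\begin{equation}\label{eq:g}
g(z)=\int\frac{w\,dH(t)}{t-w^2},\qquad w=z+\sigma^2g(z),\qquad\Im z>0 .
\end{equation}

\subsection{Sufficiency}

Let $z=i\eta$ with $\eta\ge2\sigma$. Then $w=iy$ with $y\ge\eta$. The diagonal blocks of $B=(A-w)^{-1}$ are $iy(Q+y^2)^{-1}$, with $Q=RR^*/c_n$ and $Q=R^*R/c_n$. By \eqref{eq:ass}$(c)$ and \eqref{eq:g} we have $\langle B\rangle\to g(z)$, and then \eqref{eq:hom} gives $\|\CP[B]-g(z)I\|_\hs\to0$. The resolvent identity reads
\[
M-B=\sigma^2M\big(\CP[M-B]+\CP[B]-g(z)I\big)B .
\]
Hence $\|M-B\|_\hs\le\frac14\|M-B\|_\hs+o(1)$, and so $\langle M\rangle\to g(z)$. By \eqref{eq:gn}, almost surely the Stieltjes transform of $\mu_{YY^*}$ converges to $m$ at all points $-\eta^2$ with $\eta\ge2\sigma$ rational. This proves (i).

\subsection{Necessity}

Choose $K$ such that $H$ is supported in $[0,K^2-1]$. Replacing the singular values of $R/\sqrt{c_n}$ that exceed $K$ by zero is a perturbation of rank $o(n)$. It affects neither the limit of $\mu_{YY^*}$ nor the condition \eqref{eq:hom}. So we may assume that $\|A\|\le K$.

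Let $\Sigma\subset(0,\sigma_0]$ be the infinite set in the hypothesis, and let $z=i\eta$ with $\eta\ge4\max(\sigma_0,K)$. For complex $t$ with $|t|<\eta^2/8$, the maps
\[
B\mapsto(A-z-t\CP[B])^{-1},\qquad B\mapsto(A-z-t\langle B\rangle)^{-1}
\]
are strict contractions of the ball $\|B\|\le2/\eta$. Their fixed points $M_t$ and $M_t^\circ$ are analytic in $t$, and $M_{\sigma^2}=M$ for $\sigma\in\Sigma$.

For $\sigma\in\Sigma$, the number $\langle M^\circ_{\sigma^2}\rangle$ lies in the upper half plane and solves \eqref{eq:g} with $\mu_{RR^*/c_n}$ in place of $H$. On that half plane the right side of this equation is $\frac1{16}$-Lipschitz in $g$. Thus $\langle M^\circ_{\sigma^2}\rangle\to g(z)$. By the hypothesis and \eqref{eq:gn}, also $\langle M_{\sigma^2}\rangle\to g(z)$. The uniformly bounded analytic functions $t\mapsto\langle M_t-M_t^\circ\rangle$ therefore tend to zero on a set with an accumulation point inside the disc. By Vitali's theorem, each of their Taylor coefficients at $t=0$ tends to zero.

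We compute two of these coefficients. Let $G=(A-z)^{-1}$, $U=\CP[G]$ and $V=U-\langle G\rangle I$. Iterating $M_t=G+tG\CP[M_t]M_t$ gives
\[
M_t=G+t\,GUG+t^2\big(GUGUG+G\CP[GUG]G\big)+O(t^3).
\]
Since $\partial_zG=G^2$ and $\partial_zU=\CP[G^2]$, the normalized trace of the coefficient of $t^2$ equals $\frac12\partial_z\langle UGUG\rangle$. The same formulas hold for $M_t^\circ$, with $\langle G\rangle I$ in place of $U$. Hence
\[
\langle M_t-M^\circ_t\rangle=t\,\langle VG^2\rangle+\frac{t^2}2\,\partial_zh_n(z)+O(t^3),\qquad h_n=2\langle G\rangle\langle VG^2\rangle+\langle VGVG\rangle .
\]
So $\langle VG^2\rangle\to0$ and $\partial_zh_n\to0$ at every point $i\eta$ in our range. We have $|h_n(i\eta)|\le C\eta^{-4}$ and $|\partial_zh_n(i\eta)|\le C\eta^{-5}$. Integrating from $i\eta$ to $i\infty$ and using dominated convergence, we find $h_n(i\eta)\to0$. Consequently $\langle VGVG\rangle\to0$.

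At $z=i\eta$ the matrix $V$ is diagonal and purely imaginary, and $\|G-i\eta^{-1}I\|\le K\eta^{-2}$. Therefore
\[
|\langle VGVG\rangle|\ge\Big(\frac1{\eta^2}-\frac{2K}{\eta^3}\Big)\|V\|_\hs^2\ge\frac{\|V\|_\hs^2}{2\eta^2},
\]
and $\|V\|_\hs\to0$. This is \eqref{eq:hom}, for both choices of $Q$, for the functions $f(x)=(x+\eta^2)^{-1}$ with $\eta$ large. Their span is dense in $C[0,K^2]$, because a measure that annihilates them has zero Stieltjes transform. This proves (ii).

\begin{rem}\label{rem:example}
Here is an example in which \eqref{eq:DS} fails for every $\sigma>0$. Let $c_n=o(n)$, and let $R/\sqrt{c_n}$ be the projection onto the first $\lfloor n/2\rfloor$ coordinates, so that $H=\frac12(\delta_0+\delta_1)$. Up to a perturbation of rank $O(c_n)$, the matrix $Y$ is a direct sum of two matrices of the form \eqref{eq:Y}, with deterministic parts $I$ and $0$. By Theorem \ref{thm:crit}(i),
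\[
\mu_{YY^*}\to\tfrac12\mathrm{DS}(\delta_1,\sigma)+\tfrac12\mathrm{DS}(\delta_0,\sigma).
\]
Expanding \eqref{eq:g} at infinity shows that the third moment of $\mathrm{DS}(H,\sigma)$ is
\[
H_3+6\sigma^2H_2+3\sigma^2H_1^2+15\sigma^4H_1+5\sigma^6,\qquad H_k=\int t^k\,dH(t).
\]
The third moment of the true limit exceeds this by $3\sigma^2/4$. With Gaussian entries and $c_n\sim n^{3/4}$, all hypotheses of Theorems 2.3 and 2.4 of \cite{JS} are satisfied. The step that fails is in the proof of \cite[Proposition 7.1]{JS}, where the diagonal entries of the resolvent are taken to have equal expectations.
\end{rem}

\section{Optimality of the rates}\label{sec:opt}

\begin{proof}[Proof of Proposition \ref{prop:opt}]
(i) Take $R=t\sqrt{c_n}\diag(1,2,\dots,n)$ and let $t\to\infty$ with $n$ fixed. By first order perturbation theory, the $k$th smallest singular value of $Y$ is $kt+\sigma x_{kk}/\sqrt{c_n}+o(1)$. If $Y'$ is an independent copy of $Y$, then for every deterministic $\nu$,
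\[
2\,\E\,W_1(\nu_Y,\nu)\ge\E\,W_1(\nu_Y,\nu_{Y'})\longrightarrow\frac{\sigma}{\sqrt{c_n}}\,\E|x_{11}-x'_{11}|=\frac\sigma{\sqrt{c_n}} .
\]
Any sufficiently large $t$ has the required property.

(ii) Let $q=\frac12(4\sqrt{c_n})^{-p}$. Let $x_{11}$ be real and symmetric, with $|x_{11}|=4\sqrt{c_n}$ with probability $q$, and $|x_{11}|^2=(1-16c_nq)/(1-q)\le1$ otherwise. Its variance is one and $\E|x_{11}|^p\le2$. Let $r$ be the number of entries of $Y$ of modulus $4\sigma$ that share neither a row nor a column with another such entry. Then
\[
\E r=nc_nq(1-q)^{2c_n-2}\ge nc_nq/2 .
\]
By Ky Fan's variational principle, the sum of the $r$ largest singular values of $Y$ is at least $4\sigma r$. The $1$-Lipschitz function $(t-2\sigma)_+$ vanishes on the support of $\nu_{0,\sigma}$, and its integral against $\nu_Y$ is at least $2\sigma r/n$. So $\E\,W_1(\nu_Y,\nu_{0,\sigma})\ge\sigma c_nq\ge\sigma c_n^{1-p/2}/128$.
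\end{proof}

\section{Non-periodic band matrices}\label{sec:nonper}

Suppose that the nonzero entries of $X$ are those with $|j-k|\le b_n$, and put $P_{jk}=c_n^{-1}\one_{\{|j-k|\le b_n\}}$ in \eqref{eq:dil}. The row sums of $S$ are still at most $\sigma^2$, so Theorem \ref{thm:rate} holds with the same proof. Such a matrix differs from a periodic one by a matrix of rank at most $2b_n$. Hence Theorem \ref{thm:crit} also remains true, provided that $b_n=o(n)$.

\section{Two estimates for the free model}\label{sec:two}

We now prove Propositions \ref{prop:row} and \ref{prop:int}. In this section $A$ is any Hermitian matrix, $S$ is any symmetric matrix with $0\le s_{ij}\le\kappa^2$, and $\Gamma$ is given by \eqref{eq:Gamma}. For $x,y\in\CA$ we write $\|x\|_2=\tau(x^*x)^{1/2}$ and $\Cov(x,y)=\tau(xy)-\tau(x)\tau(y)$.

Both propositions use the next lemma. Its first assertion is well known, and the factorization in its proof follows Haagerup \cite{Haa} and Lehner \cite{Leh}. Part (c) is the analogue of a bound of Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK}.

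\begin{lem}\label{lem:free}
Let $Z$ be a diagonal complex matrix with $\Im Z\ge\eta>0$. Put $G=(A+\Gamma-Z)^{-1}$, $M=(\tau(G_{ij}))$, $m_i=M_{ii}$ and $v_i=\Im m_i$. Then $\Im M>0$ and $M=(A-Z-\CS[M])^{-1}$. Moreover:
\begin{enumerate}
\item[(a)] $G^*G$ and $GG^*$ are at most $\eta^{-1}\Im G$. In particular $\sum_j\|G_{ij}\|_2^2$ and $\sum_j\|G_{ji}\|_2^2$ are at most $v_i/\eta$.
\item[(b)] $\sum_j|\Cov(G_{ii}^*,G_{jj})|\le v_i/\eta$ and $\sum_j|\Cov(G_{ii},G_{jj})|\le4v_i/\eta$.
\item[(c)] The matrix $(|m_i|s_{ij}|m_j|)$ has operator norm at most one.
\item[(d)] If $\eta\ge30\kappa$, then $\|G_{ii}-m_i\|\le v_i/10$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\Im G=G(\Im Z)G^*=G^*(\Im Z)G$, which gives (a) and $\Im M>0$.

For large $t>0$, the contraction principle gives a matrix $\hat M$ with $\hat M=(A-Z-it-\CS[\hat M])^{-1}$ and $\|\hat M\|\le2/t$. Since $L^*\hat ML=\CS[\hat M]$,
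\[
A+\Gamma-Z-it=(1+L^*\hat M)\hat M^{-1}(1+\hat ML).
\]
The outer factors can be inverted by Neumann series. As $L^*$ vanishes on $\C^N\otimes\Omega$, applying $\tau$ to the entries of the inverse gives $\hat M$. Thus the identities
\begin{equation}\label{eq:fact}
(A-Z-\CS[M])M=I,\qquad (1+ML)\,G\,(1+L^*M)=M
\end{equation}
hold when $Z$ is replaced by $Z+it$ with $t$ large. By analyticity in $t$ they hold for $t=0$. The first of them gives
\begin{equation}\label{eq:ImM}
\Im M=M(\Im Z+\CS[\Im M])M^*=M^*(\Im Z+\CS[\Im M])M .
\end{equation}

(b) Apply the second identity in \eqref{eq:fact} to $\C^N\otimes\Omega$. This gives
\[
G_{ij}\Omega=M_{ij}\Omega-\sum_{k,l}M_{ik}\sqrt{s_{kl}}\,\ell_{kl}G_{lj}\Omega .
\]
By induction on $r\geq 1$, the coefficient of $e_{k_1l_1}\otimes\dots\otimes e_{k_rl_r}$ in $G_{ij}\Omega$ is
\begin{equation}\label{eq:coef}
(-1)^rM_{ik_1}\sqrt{s_{k_1l_1}}\,M_{l_1k_2}\sqrt{s_{k_2l_2}}\cdots\sqrt{s_{k_rl_r}}\,M_{l_rj}.
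\end{equation}
The adjoint of \eqref{eq:fact} shows that the same formula holds for $G^*$, with $M^*$ in place of $M$.

For a fixed tensor of length $r\ge1$, the product of its coefficients in $G_{ii}\Omega$ and $G_{jj}\Omega$ equals the product of its coefficients in $G_{ij}\Omega$ and $G_{ji}\Omega$. Hence $|\Cov(G^*_{ii},G_{jj})|\le\|G_{ij}\|_2\|G_{ji}\|_2$, and the first bound follows from (a).

For the second bound we use $\tau(G_{ii}G_{jj})=\langle G_{jj}\Omega,(G^*)_{ii}\Omega\rangle$. By \eqref{eq:coef},
\[
|\Cov(G_{ii},G_{jj})|\le\sum_{r\ge1}\ \sum_{k_1,l_1,\dots,k_r,l_r}|M_{jk_1}M_{k_1i}|\,s_{k_1l_1}|M_{l_1k_2}M_{k_2l_1}|\,s_{k_2l_2}\cdots s_{k_rl_r}|M_{l_rj}M_{il_r}| .
\]
Let $Q$ be the symmetric matrix with entries $Q_{kl}=\frac12(|M_{kl}|^2+|M_{lk}|^2)$. Each interior factor $|M_{lk}M_{kl}|$ is at most $Q_{lk}$. The product of the two end factors is at most $2(Q_{ik_1}Q_{l_rj}+Q_{jk_1}Q_{l_ri})$. Therefore
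\[
|\Cov(G_{ii},G_{jj})|\le4\sum_{r\ge1}\big((QS)^rQ\big)_{ij}.
\]
Averaging the two expressions in \eqref{eq:ImM} gives the entrywise inequality $v\ge\eta Q\one+QSv$, where $\one$ is the vector of ones. By iteration, $\eta\sum_{r\ge0}(QS)^rQ\one\le v$. This proves (b).

(c) By \eqref{eq:ImM}, $v_i\ge|m_i|^2(Sv)_i$. So the symmetric nonnegative matrix in (c) maps the positive vector $(v_i/|m_i|)$ to a vector that is entrywise no larger. The Schur test gives the claim.

(d) Regard $a\in\C^N$ as the operator $x\mapsto a\otimes x$ on the Fock space. The $l$th component of $L^*a$ is the annihilation operator of $f_l=\sum_k\sqrt{s_{kl}}\,\bar a_ke_{kl}$. The vectors $f_l$ are orthogonal, so $\|L^*a\|=\max_l\|f_l\|\le\kappa\|a\|$.

Let $d=\|G_{ii}-m_i\|$, and let $e_i$ be the $i$th basis vector of $\C^N$. By \eqref{eq:ImM}, $\|Me_i\|^2$ and $\|M^*e_i\|^2$ are at most $v_i/\eta$. By (a), $\|Ge_i\|^2$ and $\|G^*e_i\|^2$ are at most $(v_i+d)/\eta$. Now \eqref{eq:fact} says that $G-M=-MLG-GL^*M-MLGL^*M$. With $\theta=\kappa/\eta\le1/30$, we obtain
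\[
d\le2\theta\sqrt{v_i(v_i+d)}+\theta^2v_i\le\theta(2v_i+d)+\theta^2v_i ,
\]
and so $d\le v_i/10$.
\end{proof}

\begin{prop}[Replacement of one row]\label{prop:row}
Let $2<p\le4$, $T=A+\Gamma$ and $\Im z=\eta\ge30\kappa$. Let $m_j$ and $v_j$ be as in Lemma \ref{lem:free} with $Z=zI$. Fix an index $i$ and a set $J\subset\{1,\dots,N\}$. Let $\xi_j$, $j\in J$, be independent centered random variables with $\E|\xi_j|^2=s_{ij}$ and $\E|\xi_j|^p\le\kappa^{p-2}s_{ij}$, where $\xi_i$ is real if $i\in J$. Let $T^J$ be obtained from $T$ by replacing $\gamma_{ji}$ by $\xi_j$ and $\gamma_{ij}$ by $\bar\xi_j$, for all $j\in J$. Then $D=\Theta_{T^J}(z)-\Theta_T(z)$ satisfies
\[
|\E D|+\E D^2\le C\mathcal E,\qquad\text{where}\quad\mathcal E=\frac{\kappa^2}{\eta}v_i+\kappa^{p-2}\sum_js_{ij}|m_im_j|^{p/2}.
\]
\end{prop}

\begin{proof}
Write $s_j=s_{ij}$. Put $y_j=\xi_j$ for $j\in J$ and $y_j=\gamma_{ji}$ for $j\notin J$. In this proof, sums over $j$ and $k$ omit the index $i$, and so do the columns $y=(y_j)$ and $a=(A_{ji})$.

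Let $G=(T-z)^{-1}$. Let $G'$ be the resolvent of the minor of $T$ without row and column $i$, and define $M'$, $m_j'$, $v_j'$ accordingly. The entries of $G'$ are not random, and they lie in the algebra $\CA'$ generated by the $\gamma_{jk}$ with $j,k\ne i$. Define
\[
\zeta_J=z-A_{ii}-y_i+(a+y)^*G'(a+y),\qquad
\tilde\zeta=z-A_{ii}+a^*G'a+\sum_js_jm_j' .
\]
Both have imaginary part at least $\eta$. Put $D_J=\Im\tau(\log\zeta_J-\log\tilde\zeta)$. By Lemma \ref{lem:log}, $D=D_J-D_\emptyset$. It is therefore enough to show that $|\E D_J|+\E D_J^2\le C\mathcal E$ for every $J$, including $J=\emptyset$.

We use two consequences of Lemma \ref{lem:fock} and of the independence of the $\xi_j$.
\begin{enumerate}
\item[(R1)] Consider a product of elements of $\CA'$ and of variables $y_j$, $y_j^*$ (here $j=i$ is allowed). If some index occurs exactly once, then $\E\tau$ of the product is zero.
\item[(R2)] Let $j\notin J\cup\{i\}$, and let $x,x'$ lie in the algebra generated by the entries of $\Gamma$ other than $\gamma_{ij}$, $\gamma_{ji}$. Then $\tau(y_j^*xy_jx')=s_j\tau(x)\tau(x')$.
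\end{enumerate}
In particular $\tau(\zeta_\emptyset)=\tau(\tilde\zeta)=:\omega$, and
\begin{equation}\label{eq:omega}
\Im\omega=\eta+a^*(\Im M')a+\sum_js_jv'_j .
\end{equation}

\textbf{Step 1} (The Schur complements are close to scalars). For every value of the $\xi_j$, the matrix $T^J$ is of the type covered by Lemma \ref{lem:free}, and $(T^J-z)^{-1}_{ii}=-\zeta_J^{-1}$. Likewise $\tilde G_{ii}=-\tilde\zeta^{-1}$, where $\tilde G$ is the resolvent of Lemma \ref{lem:free} with row and column $i$ of $S$ set to zero and with $Z=zI+(\sum_js_jm'_j)e_ie_i^*$.

Let $\zeta$ be $\zeta_J$ or $\tilde\zeta$. By Lemma \ref{lem:free}(d), $-\zeta^{-1}=m(1+x)$ with $m\in\C$, $\tau(x)=0$ and $\|x\|\le1/10$. Then $\zeta=-m^{-1}(1+x')$ with $\|x'\|\le1/9$ and $|\tau(x')|\le1/90$. Hence
\begin{equation}\label{eq:scalar}
\|\zeta-\tau(\zeta)\|\le\tfrac18|\tau(\zeta)| .
\end{equation}
For $\zeta=\zeta_\emptyset$ we have $m=m_i$. Using also $\Im\zeta_\emptyset=\zeta_\emptyset^*(\Im G_{ii})\zeta_\emptyset$ and $\Im\tilde G_{ii}=\tilde G_{ii}^*(\Im\tilde\zeta)\tilde G_{ii}$, we get
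\begin{equation}\label{eq:compare}
\frac1{|\omega|}\le2|m_i|,\qquad \frac{\Im\omega}{|\omega|^2}\le2v_i,\qquad \Im\tau(\tilde G_{ii})\le4v_i .
\end{equation}

\textbf{Step 2} (Expansion of the logarithm). Let
\[
\Delta=\zeta_J-\tilde\zeta,\qquad B=\tilde\zeta^{-1}\Delta,\qquad r=\|\Delta\|_2/|\omega|,\qquad\psi(t)=\min(t,t^2).
\]
By \eqref{eq:scalar}, $\|\tilde\zeta^{-1}\|\le8/(7|\omega|)$, so $|\tau(B)|\le\|B\|_2\le2r$. Suppose that $r\le1/8$. Then $|\tau(\Delta)|\le|\omega|/8$, and \eqref{eq:scalar} gives $\|\Delta\|\le(\frac9{64}+\frac18+\frac18)|\omega|$. Thus $\|B\|\le1/2$. By Lemma \ref{lem:log},
\[
\tau(\log\zeta_J-\log\tilde\zeta)=\int_0^1\tau\big((1+tB)^{-1}B\big)\,dt,
\]
which differs from $\tau(B)$ by at most $\|B\|_2^2$. If $r>1/8$, we simply use $|D_J|\le\pi$. In both cases,
\begin{equation}\label{eq:taylor}
|D_J-\Im\tau(B)|+D_J^2\le C\psi(r).
\end{equation}
It remains to bound $\E\psi(r)$ and $|\E\tau(B)|$ by $C\mathcal E$. Note that $\psi$ is increasing and $\psi(t+t')\le4\psi(t)+4\psi(t')$.

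\textbf{Step 3} (Estimate of $\E\psi(r)$). We have $\Delta=\Delta_1+\Delta_2+\Delta_3$, where
\begin{align*}
\Delta_1&=-y_i+a^*G'y+y^*G'a+\sum_{j\ne k}y_j^*G'_{jk}y_k+\sum_{j\notin J}(y_j^*G'_{jj}y_j-s_jm_j'),\\
\Delta_2&=\sum_{j\in J}s_j(G'_{jj}-m'_j),\qquad\qquad
\Delta_3=\sum_{j\in J}(|\xi_j|^2-s_j)G'_{jj}.
\end{align*}
Consider the inner product $\E\tau(x^*x')$. By (R1), the terms of $a^*G'y=\sum_j(a^*G')_jy_j$ are orthogonal, and so are those of $y^*G'a$. In the double sum, terms with different sets $\{j,k\}$ are orthogonal. The terms of the last sum in $\Delta_1$ are orthogonal by (R2). Since $\E\|y_j\|^2\le4s_j$, and $\|y_j\|$ is deterministic for $j\notin J$,
\[
\E\|\Delta_1\|_2^2\le C\Big(s_i+\sum_js_j\big(\|(a^*G')_j\|_2^2+\|(G'a)_j\|_2^2\big)+\sum_{j,k}s_js_k\|G'_{jk}\|_2^2\Big)\le C\frac{\kappa^2}\eta\Im\omega .
\]
In the last step we bounded one variance in each term by $\kappa^2$, and used Lemma \ref{lem:free}(a) and \eqref{eq:omega}. By Lemma \ref{lem:free}(b),
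\[
\|\Delta_2\|_2^2\le\kappa^2\sum_js_j\sum_k|\Cov((G'_{jj})^*,G'_{kk})|\le\frac{\kappa^2}\eta\Im\omega .
\]
In view of \eqref{eq:compare}, these two bounds give $\E\psi(\|\Delta_1+\Delta_2\|_2/|\omega|)\le C\kappa^2v_i/\eta$.

To treat $\Delta_3$, let $\alpha_j=\|G'_{jj}\|_2/|\omega|$. Split $|\xi_j|^2$ according to whether $\alpha_j|\xi_j|^2\le1$ or not, and center both parts. For the sum of the small parts use $\psi(t)\le t^2$ and independence. For the sum of the large parts use $\psi(t)\le t$ and the triangle inequality. This gives
\begin{equation}\label{eq:D3}
\E\psi(\|\Delta_3\|_2/|\omega|)\le C\sum_{j\in J}\E\psi(\alpha_j|\xi_j|^2).
\end{equation}
By Lemma \ref{lem:free}(d), $\|G'_{jj}\|_2\le2|m'_j|$. By Lemma \ref{lem:log}, $m'_j=m_j+\tau(G_{ji}\zeta_\emptyset G_{ij})$. Hence \eqref{eq:scalar} and \eqref{eq:compare} yield
\[
\alpha_j\le4|m_im_j|+4\|G_{ji}\|_2\|G_{ij}\|_2 .
\]
We use $\psi(t)\le t^{p/2}$ for the first term and $\psi(t)\le t$ for the second. Then the right side of \eqref{eq:D3} is at most
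\[
C\kappa^{p-2}\sum_js_j|m_im_j|^{p/2}+C\kappa^2\sum_j\|G_{ji}\|_2\|G_{ij}\|_2\le C\mathcal E,
\]
by Lemma \ref{lem:free}(a). Thus $\E\psi(r)\le C\mathcal E$.

\textbf{Step 4} (Estimate of $\E\tau(B)$). Since $\tilde\zeta\in\CA'$, the rules (R1) and (R2) give $\E\tau(\tilde\zeta^{-1}\Delta_1)=0$. Also $\E\Delta_3=0$. Using $G'_{jj}=\tilde G_{jj}+\tilde G_{ji}\tilde\zeta\tilde G_{ij}$, we find
\[
\E\tau(B)=\tau(\tilde\zeta^{-1}\Delta_2)=-\sum_{j\in J}s_j\Big(\Cov(\tilde G_{ii},\tilde G_{jj})+\Cov(\tilde G_{ii},\tilde G_{ji}\tilde\zeta\tilde G_{ij})\Big).
\]
The modulus of the second covariance is at most $2\|\tilde\zeta^{-1}\|\|\tilde\zeta\|\|\tilde G_{ji}\|_2\|\tilde G_{ij}\|_2$, and $\|\tilde\zeta^{-1}\|\|\tilde\zeta\|\le9/7$. Parts (a) and (b) of Lemma \ref{lem:free}, applied to $\tilde G$, and then \eqref{eq:compare}, give
\[
|\E\tau(B)|\le C\frac{\kappa^2}\eta\Im\tau(\tilde G_{ii})\le C\frac{\kappa^2}\eta v_i .
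\]
Together with \eqref{eq:taylor} and Step 3, this proves the proposition.
\end{proof}

\begin{prop}\label{prop:int}
Assume that the row sums of $S$ are at most $\sigma^2$. Let $m_j=m_j(u)$ be as in Lemma \ref{lem:free} with $Z=(u+i\eta)I$. Then for every set $F$ of $k$ indices,
\[
\Lambda_p:=\sum_{i\in F}\sum_js_{ij}\int_\R|m_im_j|^{p/2}du\le C_p\sqrt{kN}\times
\begin{cases}
\eta^{3-p},&3<p\le4,\\
\log(e+\sigma/\eta),&p=3,\\
\sigma^{3-p},&2<p<3.
\end{cases}
\]
\end{prop}

\begin{proof}
By Lemma \ref{lem:weak}, $|m_j|\le1/\eta$ and $\Leb\{|m_j|>t\}\le C/t$. By Lemma \ref{lem:free}(c) and the Cauchy--Schwarz inequality, any functions $f_j(u)\ge0$ satisfy
\begin{equation}\label{eq:bil}
\sum_{i\in F}\sum_js_{ij}\int|m_im_j|f_if_j\,du\le\sqrt{kN}\,\max_j\int f_j^2\,du .
\end{equation}

\textbf{Case I} ($p>3$). Take $f_j=|m_j|^{p/2-1}$. Then $\int f_j^2\,du\le C\int_0^{1/\eta}t^{p-4}dt$, so
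\begin{equation}\label{eq:pbig}
\Lambda_p\le C\sqrt{kN}\,\frac{\eta^{3-p}}{p-3}.
\end{equation}

For the other two cases, put $\Pi(\lambda)=\sum_{i\in F}\sum_js_{ij}\Leb\{|m_im_j|>\lambda^{-2}\}$. Then $\Lambda_p=p\int_0^\infty\lambda^{-p-1}\Pi(\lambda)\,d\lambda$. If $|m_im_j|>\lambda^{-2}$, then one of the two factors exceeds $1/\lambda$. Hence $\Pi(\lambda)\le Ck\sigma^2\lambda$, and
\begin{equation}\label{eq:tail}
p\int_\sigma^\infty\lambda^{-p-1}\Pi(\lambda)\,d\lambda\le Ck\sigma^{3-p}.
\end{equation}

\textbf{Case II} ($p=3$). By \eqref{eq:tail}, the sets $\{|m_im_j|\le\sigma^{-2}\}$ contribute at most $Ck$ to $\Lambda_3$. Outside these sets, $|m_im_j|^{3/2}\le\sigma^\delta|m_im_j|^{(3+\delta)/2}$ for $0<\delta\le1$. Apply \eqref{eq:pbig} with the exponent $3+\delta$, where $\delta=1/\log(e+\sigma/\eta)$.

\textbf{Case III} ($p<3$). Let $\lambda\le\sigma$ and $t=\sigma^2/\lambda^3$. The sets where $\max(|m_i|,|m_j|)>t$ contribute at most $Ck\sigma^2/t=Ck\lambda^3$ to $\Pi(\lambda)$. On the remaining part of $\{|m_im_j|>\lambda^{-2}\}$, both $|m_i|$ and $|m_j|$ lie in $[\lambda^{-2}t^{-1},t]$, and $1\le\lambda^3|m_im_j|^{3/2}$. Apply \eqref{eq:bil} with
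\[
f_j=|m_j|^{1/2}\one_{\{\lambda^{-2}t^{-1}\le|m_j|\le t\}},\qquad \int f_j^2\,du\le C\big(1+\log(\lambda^2t^2)\big).
\]
This gives $\Pi(\lambda)\le C\sqrt{kN}\,\lambda^3\log(e\sigma/\lambda)$. Therefore $p\int_0^\sigma\lambda^{-p-1}\Pi(\lambda)\,d\lambda\le C_p\sqrt{kN}\sigma^{3-p}$, and it remains to add \eqref{eq:tail}.
\end{proof}

\section{Appendix}\label{sec:app}

\begin{lem}[Voiculescu; see \cite{VDN,NS}]\label{lem:fock}
The state $\tau$ is a faithful trace on $\CA$. The elements $\gamma_{ij}=\gamma_{ji}^*$, $i\le j$, are $*$-free. They are circular for $i\ne j$ and semicircular for $i=j$, with $\tau(\gamma_{ij})=0$, $\tau(\gamma_{ij}^*\gamma_{ij})=s_{ij}$ and $\|\gamma_{ij}\|\le2\sqrt{s_{ij}}$. In particular, their joint $*$-distribution does not change when one of them is multiplied by $-1$. Also $\tau(\gamma_{ij}^*x\gamma_{ij}x')=s_{ij}\tau(x)\tau(x')$ whenever $x,x'$ lie in the von Neumann algebra generated by the others.
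\end{lem}

\begin{lem}[Logarithms and Schur complements]\label{lem:log}
Let $\log$ denote the principal branch, and let $\eta>0$.
\begin{enumerate}
\item[(a)] If $x\in\CA$ and $\Im x\ge\eta$, then $0\le\Im\tau(\log x)\le\pi$. Along a smooth path of such elements, $\frac d{dt}\tau(\log x_t)=\tau(x_t^{-1}\dot x_t)$.
\item[(b)] Let $T$ be a self-adjoint matrix over $\CA$. Let $T'$ be its minor without row and column $i$, and let $h=(T_{ji})_{j\ne i}$. For $\Im z>0$ put $G=(T-z)^{-1}$, $G'=(T'-z)^{-1}$ and $\zeta=z-T_{ii}+h^*G'h$. Then
\[
G_{ii}=-\zeta^{-1},\qquad G'_{jj}=G_{jj}+G_{ji}\zeta G_{ij}\quad(j\ne i),\qquad \Theta_T(z)=\Theta_{T'}(z)+\Im\tau(\log\zeta).
\]
The first two identities remain valid if $T_{ii}$ is replaced by $T_{ii}-w$, where $w\in\C$ and $\Im w\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The formula $\log x=\int_0^\infty((1+t)^{-1}-(x+t)^{-1})\,dt$ shows that $\Im\log x\ge0$. The same formula gives $\Im\log(-x)\le0$, and $\log x=i\pi+\log(-x)$. The derivative is obtained by differentiating under the integral and using the trace property.

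(b) The first two identities come from block inversion. Block inversion also gives
\[
(\tr\otimes\tau)G=(\tr\otimes\tau)G'-\tau\big(\zeta^{-1}(1+h^*(G')^2h)\big)=(\tr\otimes\tau)G'-\partial_z\tau(\log\zeta).
\]
So $(\tr\otimes\tau)\log(z-T)-(\tr\otimes\tau)\log(z-T')-\tau(\log\zeta)$ does not depend on $z$. It tends to zero as $z\to i\infty$. Taking imaginary parts gives the third identity.
\end{proof}

\begin{lem}\label{lem:weak}
Let $m$ be the Stieltjes transform of a probability measure on $\R$, and let $\eta,t>0$. Then $|m(u+i\eta)|\le1/\eta$ and $\Leb\{u:|m(u+i\eta)|>t\}\le C/t$.
\end{lem}

\begin{proof}
The first bound is immediate. The function $\Im m(\cdot+i\eta)$ has $L^1$ norm $\pi$, and $\Re m(\cdot+i\eta)$ is its Hilbert transform up to sign. The second bound thus follows from Markov's inequality and Kolmogorov's weak type $(1,1)$ inequality for the Hilbert transform.
\end{proof}

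\begin{lem}\label{lem:integer}
Let $\CN$ be an integer valued random variable and let $a\in\R$. Suppose that $\CN-a=U+V$, where $U,V$ are real and $\E V=0$. Then $\E|\CN-a|\le5\E|U|+8\E V^2$.
\end{lem}

\begin{proof}
We have $|\E\CN-a|\le\E|U|$. Let $(\CN',U',V')$ be an independent copy, and let $d=\CN-\CN'$. Either $|d|\le2|U-U'|$ or $|d|\le2|V-V'|$. In the second case $|d|\le d^2\le4(V-V')^2$, since $d$ is an integer. Hence $\E|\CN-\E\CN|\le\E|d|\le4\E|U|+8\E V^2$.
\end{proof}

\end{document}
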